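\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\RR{\mathbb{R}}
\def\Om{\Omega}
\def\ga{\gamma}
\def\eps{\varepsilon}
\def\E{\mathcal{E}}
\def\M{\mathcal{M}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Multipliers in Fractional Optimal Control]{Uniqueness and Moreau-Yosida
Approximation of Multipliers in Fractional Optimal Control with State and Control Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the multipliers produced by Moreau-Yosida regularization converge in the
tracking problem for the integral fractional Laplacian $(-\Delta)^s$, $0<s<1$, with a bounded
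target, constant control bounds $a<0<b$, and an upper state bound $u_b$. We assume either that
$u_b$ is H\"older continuous and a Slater point exists, or that $u_b\equiv0$ and the optimal
state is not zero. Nothing is assumed about the active sets. In contrast with the Poisson
equation, there is always exactly one Lagrange multiplier. As the penalty parameter $\ga$ grows,
the regularized multipliers converge at the rate $1/\log\ga$ against $C^1$ test functions, and the
adjoint states at the rate $(\log\ga)^{-2s}$ in $L^1$. For every $s$, both rates are attained
along a sequence of parameters by data that are smooth in the domain. For constant $u_b$ there is a
threshold: the convergence is algebraic if $s<1/2$, while for $s>1/2$ the logarithmic rates are
still attained on a disk.
\end{abstract}

\maketitle

\section{Introduction}

Fix a bounded Lipschitz domain $\Om\subset\RR^N$, $N\ge1$, numbers $0<s<1$, $\alpha>0$ and
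$a<0<b$, and a target $u_d\in L^\infty(\Om)$. This paper concerns the problem
\begin{subequations}\label{P}
\begin{equation}
\min\ J(u,z):=\frac12\|u-u_d\|_{L^2(\Om)}^2+\frac\alpha2\|z\|_{L^2(\Om)}^2,
\end{equation}
where the state solves
\begin{equation}\label{state}
(-\Delta)^su=z\ \text{ in }\Om,\qquad u=0\ \text{ in }\RR^N\setminus\Om,
\end{equation}
and the constraints are
\begin{equation}
u\le u_b,\qquad a\le z\le b\qquad\text{in }\Om.
\end{equation}
\end{subequations}

Antil, Verma and Warma \cite{AVW} showed under a Slater condition that the state constraint has
a multiplier $\bar\mu$, which is a measure. Antil, Brown and Verma \cite{ABV} replaced this
constraint by a Moreau-Yosida penalty with parameter $\ga$ and studied the convergence of the
controls and states. They also plot a computed multiplier. Does this quantity have a limit as
$\ga\to\infty$, and how fast is the limit approached?

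For the Poisson equation, the standard argument gives weak-$*$ convergence along subsequences;
see \cite{HK,HH} for the method. When both constraints are active at the same place, the multiplier
need not be unique (Remark~\ref{r:local}). Casas and Tr\"oltzsch \cite{CT} obtain uniqueness under
an additional condition on the solution. For \eqref{P} we know of no uniqueness result and of
no error estimate for the multiplier. For the normalization $u_b\equiv0$ adopted in \cite{ABV},
even existence needs a new argument: all states vanish on $\partial\Om$, so there is no Slater point.

We work under Assumption~\ref{ass}, which covers H\"older continuous bounds with a Slater point
and the bound $u_b\equiv0$ with a nonzero solution. We prove the following.
\begin{itemize}
\item There is exactly one multiplier, and its support is compact in $\Om$. The regularized
multipliers converge to it at the rate $(\log\ga)^{-m}$ against $C^m$ test functions, and the
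adjoint states converge at the rate $(\log\ga)^{-2s}$ in $L^1$ (Theorem~\ref{t:log}).
\item If $u_b$ is constant and $s<1/2$, as in the experiments of \cite{ABV}, both errors decay like
a power of $\ga$. No regularity or separation of the active sets is needed (Theorem~\ref{t:alg}).
\item The logarithmic rates cannot be improved for any $s$ if $u_b$ is merely smooth. For
$s>1/2$ they cannot be improved even for constant $u_b$ on a disk (Theorem~\ref{t:sharp}).
\end{itemize}
The controls converge algebraically in all these cases.

Uniqueness comes from unique continuation. Neither constraint is active near $\partial\Om$, so the
difference of two adjoint states vanishes there together with its fractional Laplacian. That such a
function is zero goes back to Riesz \cite{Riesz}, who used the Kelvin transform; see also
\cite{GSU}. Logarithmic stability, and the impossibility of H\"older stability, are known for this
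continuation problem \cite{RS1,RS2,GRSU}. We need a version for measures with explicit
exponents. We prove it through moments, an approach used in \cite{GFR} for the one-dimensional
fractional Laplacian and other operators.

The algebraic rate has a different source, namely the signs of $u_b-u$ and $b-z$. At every scale,
either the contact set is close to a hyperplane, or the adjoint error is controlled by its own
oscillation. For $s<1/2$ this gives an inequality of Hardy type, and we conclude by hole filling
\cite{Widman}.

Section~\ref{s:pre} collects the linear theory. Section~\ref{s:reg} treats the regularized problem
and the existence of multipliers. Sections~\ref{s:log} and~\ref{s:alg} contain the logarithmic
and the algebraic estimates, and section~\ref{s:ex} contains the examples.

\section{Notation and Preliminaries}\label{s:pre}

\subsection{Function spaces and the state equation}
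We write $A=(-\Delta)^s$ for the operator on $\RR^N$, understood in the sense of distributions,
and
\[
\E(u,v)=\frac{C_{N,s}}2\iint\frac{(u(x)-u(y))(v(x)-v(y))}{|x-y|^{N+2s}}\,dx\,dy
\]
for its form on $\widetilde W^{s,2}_0(\Om)=\{u\in W^{s,2}(\RR^N):u=0\text{ outside }\Om\}$.
The $L^q$ norm is $\|\cdot\|_q$, and $B_r$ is the ball of radius $r$ about the origin.
For $\nu\in\M(\Om)=C_0(\Om)^\star$ and an integer $m\ge1$, let
\[
\|\nu\|_{-m}=\sup\Big\{\int\varphi\,d\nu:\ \varphi\in C_c^\infty(\Om),\ \|\varphi\|_{C^m}\le1\Big\}.
\]

Fix a finite $p\ge2$ with $p>N/(2s)$. The solution operator $S$ of \eqref{state} is bounded from
$L^p(\Om)$ to $C_0(\Om)$. Its adjoint extends it to a bounded operator
$S:\M(\Om)\to L^{p'}(\Om)$ \cite[Theorems 3.4 and 3.6]{AVW}. Solutions are always extended by zero.
We use the following standard facts \cite{Landkof,Sil,ROS}.
\begin{itemize}
\item \emph{Maximum principle.} If $v$ is bounded and continuous, $Av\le0$ in a bounded open set,
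and $v\le0$ outside that set, then $v\le0$. Moreover, $S$ preserves positivity, and $Sf>0$ in
$\Om$ for bounded $f\ge0$, $f\ne0$.
\item \emph{Interior estimates.} For compact $Q\subset\Om$ we have
$\|Sf\|_{C^{0,s}(Q)}\le C_Q\|f\|_\infty$. If $Av=q$ in $B_1$, then
$\|v\|_{C^k(B_{1/2})}\le C_k\big(\|q\|_{C^k(B_1)}+\int|v|(1+|x|)^{-N-2s}\big)$.
\end{itemize}

Let $\Phi$ be the fundamental solution of $A$. It is a multiple of $|x|^{2s-N}$, or of $\log|x|$
if $N=2s$. It is locally bounded below, and positive if $N>2s$ \cite{Bucur}. If $\mu\in\M(\Om)$ has
compact support and $\chi\in C_c^\infty(\Om)$ equals $1$ near $\supp\mu$, then
\begin{equation}\label{rep}
S\mu=\chi\,(\Phi*\mu)+S(T_\chi\mu),\qquad T_\chi\mu:=A\big((1-\chi)(\Phi*\mu)\big).
\end{equation}
This is immediate for smooth $\mu$ and follows in general by mollification. The function
$T_\chi\mu$ is smooth. It is bounded on $\Om$ by $C\|\mu\|_\M$, where $C$ depends on $\chi$ and on
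$\dist(\supp\mu,\supp(1-\chi))$.

\begin{lemma}\label{l:meas}
For $\nu\in\M(\Om)$, the distribution $AS\nu$ is a measure on $\RR^N$ of total variation at most
$2\|\nu\|_\M$. It equals $\nu$ in $\Om$.
\end{lemma}
\begin{proof}
For $\psi\in C_c^\infty(\RR^N)$ we have $\int(S\nu)A\psi=\int S(A\psi)\,d\nu$. The maximum principle
gives $|\psi-S(A\psi)|\le\sup_{\RR^N\setminus\Om}|\psi|$.
\end{proof}

\subsection{Optimal control problem}
The following is in force in sections~\ref{s:reg}--\ref{s:alg}.

\begin{assumption}\label{ass}
One of the following holds.
\begin{itemize}
\item[(A1)] $u_b$ is H\"older continuous on $\overline\Om$, and $S\hat z<u_b$ on $\overline\Om$ for
some $\hat z$ with $a\le\hat z\le b$.
\item[(A2)] $u_b\equiv0$, and $u_d<0$ on a set of positive measure.
\end{itemize}
\end{assumption}

Problem \eqref{P} is then feasible and has a unique solution $(\bar u,\bar z)$. When
$u_b\equiv0$, the condition on $u_d$ says exactly that $\bar u\not\equiv0$. Indeed, $u_d\ge0$
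clearly gives $\bar u=0$. Conversely, if $\bar u=0$, comparison with the feasible states $-t\psi$,
for $0\le\psi\in C_c^\infty(\Om)$ and small $t>0$, gives $\int u_d\psi\ge0$. We put
\[
w=u_b-\bar u,\qquad\Gamma=\{x\in\Om:w(x)=0\}.
\]
Let $\mathbb P$ be the projection onto $[a,b]$. A \emph{multiplier} is a measure
$\bar\mu\in\M(\Om)$ such that
\begin{equation}\label{kkt}
\bar\mu\ge0,\qquad\int w\,d\bar\mu=0,\qquad \bar z=\mathbb P(-\bar\xi/\alpha),\quad
\text{where }\ \bar\xi=S(\bar u-u_d+\bar\mu).
\end{equation}
By convexity, a feasible pair that satisfies \eqref{kkt} is optimal.

\section{Regularized Problem and Existence of Multipliers}\label{s:reg}

Fix $0\le\hat\mu\in L^2(\Om)$. As in \cite{ABV}, let $(u^\ga,z^\ga)$ minimize
\[
J(u,z)+\frac1{2\ga}\|(\hat\mu+\ga(u-u_b))_+\|_2^2
\]
subject to $u=Sz$ and $a\le z\le b$. The optimality conditions are
\begin{equation}\label{kktg}
\mu^\ga=(\hat\mu+\ga(u^\ga-u_b))_+,\qquad\xi^\ga=S(u^\ga-u_d+\mu^\ga),\qquad
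z^\ga=\mathbb P(-\xi^\ga/\alpha).
\end{equation}
All estimates below are for sufficiently large $\ga$, with constants that may depend on the data
but not on $\ga$. Note that
\begin{equation}\label{comp}
\mu^\ga(u_b-u^\ga)=\ga^{-1}\mu^\ga(\hat\mu-\mu^\ga)\le\hat\mu^2/(4\ga).
\end{equation}
Comparison with $\bar z$ gives
$J(u^\ga,z^\ga)+\frac\ga2\|(u^\ga-u_b)_+\|_2^2\le J(\bar u,\bar z)+C/\ga$.
Hence weak limits of $z^\ga$ are feasible and optimal, and the norms converge. So $z^\ga\to\bar z$ in
$L^2$, hence in $L^p$, and $u^\ga\to\bar u$ uniformly.

The next lemma replaces the Slater condition in case (A2).

\begin{lemma}\label{l:strip}
There are $\eta>0$ and a compact set $Q\subset\Om$ such that $u^\ga\le u_b-\eta\,S1$ in
$\Om\setminus Q$. Consequently $w\ge\eta\,S1$ there, and $\Gamma$ is compact.
\end{lemma}
\begin{proof}
Under (A1) we have $u_b>0$ on $\partial\Om$ and $|u^\ga|\le C\,S1$, so the claim is clear.
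Assume (A2), and put $M=\|\bar u\|_1>0$ and $c_0=C_{N,s}(\operatorname{diam}\Om)^{-N-2s}$.
Since $\mu^\ga\ge0$, we have $\xi^\ga\ge-C\,S1$ and thus $z^\ga\le C\,S1$. So $z^\ga\le c_0M/4$
outside a fixed compact set $Q_0\subset\Om$.

Choose $\varphi\in C_c^\infty(\Om)$ with $\varphi\ge1+S1$ on $Q_0$, and let
$v=u^\ga+\eta(S1-\varphi)$. If $\eta$ is small and then $\ga$ is large,
\[
\|v_-\|_1\ge M/2,\qquad v\le0\ \text{ on }Q_0,\qquad Av\le c_0M/2\ \text{ in }\Om\setminus Q_0.
\]
Testing with $v_+$ gives
\[
\E(v_+,v_+)+c_0\|v_+\|_1\|v_-\|_1\le\E(v,v_+)\le\tfrac12c_0M\|v_+\|_1.
\]
Hence $v_+=0$, and we take $Q=\supp\varphi$.
\end{proof}

\begin{proposition}\label{p:primal}
The norms $\|\mu^\ga\|_1$ are bounded, and a multiplier exists. There is $\kappa>0$ such that, for
every multiplier $\bar\mu$,
\begin{equation}\label{primal}
\|z^\ga-\bar z\|_p+\|u^\ga-\bar u\|_\infty+\int_\Om w\mu^\ga
+\int_\Om\min(\bar z-a,b-\bar z)\,|\xi^\ga-\bar\xi|\le C\ga^{-\kappa}.
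\end{equation}
\end{proposition}
\begin{proof}
By \eqref{kktg}, $\int(\xi^\ga+\alpha z^\ga)(z-z^\ga)\ge0$ whenever $a\le z\le b$. The choice $z=a$
gives $\int\mu^\ga(u^\ga-Sa)\le C$, and then $\int\mu^\ga(u_b-Sa)\le C$ by \eqref{comp}. The function
$u_b-Sa$ has a positive minimum on $Q$, and $\mu^\ga\le\hat\mu$ outside $Q$. This bounds
$\|\mu^\ga\|_1$. Using \eqref{comp} again,
\begin{equation}\label{wmu}
\int w\mu^\ga\le C/\ga+C\|u^\ga-\bar u\|_\infty.
\end{equation}
Along a subsequence, $\mu^\ga$ converges weakly-$*$ and $\xi^\ga$ converges weakly in $L^{p'}$.
Since $z^\ga\to\bar z$ in $L^p$, the variational inequality passes to the limit. By \eqref{wmu}, the
limit measure is a multiplier.

Now let $\bar\mu$ be any multiplier, and let $m_\ga=\max_\Gamma(u^\ga-u_b)_+$, with $m_\ga=0$ if
$\Gamma=\emptyset$. Adding the two variational inequalities, as in \cite{HH,ABV}, we get
\[
\alpha\|z^\ga-\bar z\|_2^2\le\int(u^\ga-u_b)\,d\bar\mu+\int\mu^\ga(u_b-u^\ga)\le Cm_\ga+C/\ga.
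\]
Near $\Gamma$, the functions $u^\ga-u_b$ are uniformly H\"older continuous with some exponent $\beta$.
Hence $\mu^\ga\ge\ga m_\ga/2$ on a ball of radius $cm_\ga^{1/\beta}$, and
$\ga m_\ga^{1+N/\beta}\le C$. Since the controls are bounded, this estimates the first three terms
of \eqref{primal}. For the last one, distinguish whether $z^\ga\in\{a,b\}$ or not to obtain
\[
\min(\bar z-a,b-\bar z)\,|\xi^\ga-\bar\xi|\le|z^\ga-\bar z|\,\big(|\xi^\ga-\bar\xi|+\alpha(b-a)\big).
\]
The last factor is bounded in $L^{p'}$.
\end{proof}

\section{Uniqueness and convergence analysis}\label{s:log}

We first prove the continuation estimate.

\begin{lemma}\label{l:ucp}
Let $B$ be a ball and $R>0$. Suppose that $\zeta\in L^1(\RR^N)$ vanishes outside $B_R$, that
$\sigma=A\zeta$ is a measure, and that
\[
\|\zeta\|_1+|\sigma|(\RR^N)\le1,\qquad\|\zeta\|_{L^1(B)}+|\sigma|(B)\le\eps\le1/2.
\]
Then, for all $m\ge1$ and $\varphi\in C_c^\infty(\RR^N)$,
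\[
\|\zeta\|_1\le C|\log\eps|^{-2s},\qquad
\Big|\int\varphi\,d\sigma\Big|\le C_m|\log\eps|^{-m}\|\varphi\|_{C^m}.
\]
\end{lemma}
\begin{proof}
After a translation and a dilation, $B=B_3$. Put $\lambda=N/2+s$ and
\[
F(x)=\int_{|y|>3}\zeta(y)|x-y|^{-2\lambda}\,dy.
\]

\emph{Step 1: Taylor coefficients.} We have $C_{N,s}F=A(\zeta1_B)-\sigma$ in $B$, and
$|\nabla F|\le C$ in $B_2$. Mollification at the scale $h=\eps^{1/(N+3)}$ gives
$|F|\le Ch+C\eps h^{-N-2}\le Ch$ on $\overline B_1$. For a unit vector $e$, the function
$t\mapsto F(te)$ is holomorphic and bounded by $C$ for $|t|\le2$. By the two-constants theorem in this
disk slit along $[-1,1]$, it is bounded by $C\eps^\vartheta$ for $|t|\le1$, with some
$\vartheta\in(0,1)$. Its Taylor coefficients therefore satisfy $|F_k(e)|\le C\eps^\vartheta$,
uniformly in $k$ and $e$.

\emph{Step 2: moments.} Let $\varrho$ be the image of $|y|^{-2\lambda}\zeta(y)1_{\{|y|>3\}}dy$ under
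$y\mapsto y/|y|^2$. The generating function of the Gegenbauer polynomials gives
\[
F_k(e)=\int|x|^kC_k^\lambda(e\cdot x/|x|)\,d\varrho(x).
\]
For $N\ge2$, let $Z_l$ be the reproducing kernel of the spherical harmonics of degree $l$ for the
normalized surface measure. The connection formula \cite[(18.18.16)]{DLMF}, taken as a limit if
$N=2$, reads
\[
C_k^\lambda=\sum_{0\le j\le k/2}c_{kj}Z_{k-2j},\qquad
c_{kj}=\frac{(N/2+s)_{k-j}\,(1+s)_j}{(N/2)_{k-j}\;j!}\ge1.
\]
On the unit sphere, a homogeneous polynomial $P$ of degree $k$ is a sum of spherical harmonics $Y_j$
of degrees $k-2j$. So $\int P\,d\varrho$ is the spherical mean of $F_k\sum_jY_j/c_{kj}$, and
orthogonality gives $|\int P\,d\varrho|\le C\eps^\vartheta\sup_{B_1}|P|$. For $N=1$ the same bound
follows from $C_k^\lambda(1)\ge1$.

If $P$ is any polynomial of degree at most $n$, Bernstein's inequality gives
$|P(te)|\le(1+\sqrt2)^n\sup_{B_1}|P|$ for complex $|t|=1$. This bounds its homogeneous parts, so
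\[
\Big|\int P\,d\varrho\Big|\le C\,3^n\eps^\vartheta\sup_{B_1}|P|.
\]

Given $\psi\in C^m$, we have $\int_{|y|>3}\zeta\psi=\int|x|^{-2\lambda}\psi(x/|x|^2)\,d\varrho$, and
$\varrho$ lives in a fixed annulus. Multiply the integrand by a cutoff equal to $1$ on this annulus.
By Jackson's theorem, the product is within $C_mn^{-m}\|\psi\|_{C^m}$ of a polynomial of degree $n$,
uniformly on $B_1$. Take $n=\lceil\vartheta|\log\eps|/(2\log3)\rceil$. Then
$3^n\eps^\vartheta\le C_mn^{-m-2}$, and therefore
\begin{equation}\label{star}
\Big|\int\zeta\psi\Big|\le C_mn^{-m}\big(\|\zeta\|_1+n^{-2}\big)\|\psi\|_{C^m}.
\end{equation}

\emph{Step 3: conclusion.} Let $p_t$ be the kernel of $e^{-tA}$. Since
$\zeta-p_t*\zeta=\int_0^tp_\tau*\sigma\,d\tau$, we have $\|\zeta-p_t*\zeta\|_1\le t$. Also
$\|p_t*\psi\|_{C^1}\le Ct^{-1/(2s)}\|\psi\|_\infty$ for $t\le1$. For $t=(L/n)^{2s}\le1$, duality and
\eqref{star} give
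\[
\|\zeta\|_1\le(L/n)^{2s}+CL^{-1}(\|\zeta\|_1+n^{-2}).
\]
The choice $L=2C$ yields $\|\zeta\|_1\le C'n^{-2s}$. For $n<L$ this bound is trivial.

Finally, let $k_n=n^Nk(n\,\cdot)$, where $k\in C_c^\infty$ has integral $1$ and vanishing moments of
orders $1,\dots,m-1$. Then
\[
\|\varphi-k_n*\varphi\|_\infty\le Cn^{-m}\|\varphi\|_{C^m},\qquad
\|A(k_n*\varphi)\|_{C^m}\le Cn^{2s}\|\varphi\|_{C^m}.
\]
Apply \eqref{star} with $\psi=A(k_n*\varphi)$ to get the second estimate.
\end{proof}

\begin{theorem}\label{t:log}
Under Assumption~\ref{ass}, problem \eqref{P} has exactly one multiplier $\bar\mu$. Its support is
compact in $\Om$, and $\mu^\ga\to\bar\mu$ weakly-$*$. For every $m\ge1$,
\begin{equation}\label{logs}
\|\mu^\ga-\bar\mu\|_{-m}\le C_m(\log\ga)^{-m},\qquad\|\xi^\ga-\bar\xi\|_1\le C(\log\ga)^{-2s}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\bar\mu$ be any multiplier. It is supported in the compact set $\Gamma$. By \eqref{rep},
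$\bar\xi$ tends to zero at $\partial\Om$, and so does $\bar z$. Hence there is a ball $B\subset\Om$ on
which $w$, $\bar z-a$ and $b-\bar z$ have positive lower bounds. Put
\[
\nu=u^\ga-\bar u+\mu^\ga-\bar\mu,\qquad\zeta=S\nu=\xi^\ga-\bar\xi.
\]
Proposition~\ref{p:primal} gives $\|\nu\|_\M\le C$ and
$\|\zeta\|_{L^1(B)}+|\nu|(B)\le C\ga^{-\kappa}$. Lemmas~\ref{l:meas} and~\ref{l:ucp} now give
\eqref{logs}. Since the masses are bounded, $\mu^\ga\to\bar\mu$ weakly-$*$. Thus every multiplier is
the limit of the same family.
\end{proof}

\section{Algebraic convergence for constant bounds}\label{s:alg}

In this section $s<1/2$ and $u_b$ is constant. The formula $w=u_b-\bar u$ then defines a bounded
continuous function $w\ge0$, $w\not\equiv0$, on $\RR^N$, and
\[
Aw=\theta-b\ \text{ in }\Om,\qquad\theta:=b-\bar z\ge0.
\]

\subsection{The solution near the contact set}
We first show that the lower control bound is inactive near $\Gamma$. A related sign argument for
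$s=1$ appears in \cite{CMV}.

\begin{lemma}\label{l:lower}
We have $\bar z\ge a/2$ in an open neighborhood $U\Subset\Om$ of $\Gamma$.
\end{lemma}
\begin{proof}
The function $\bar\xi$ has no positive essential lower bound near any $x\in\Gamma$. Otherwise
$Aw=-\bar z\ge c>0$ near $x$, and comparison with a small bump function would give $w(x)>0$. By
\eqref{rep}, the lower semicontinuous function $\Phi*\bar\mu$ is therefore finite on $\Gamma$.

By Lusin's theorem and the continuity principle \cite[Chapter~I]{Landkof}, $\bar\mu$ is then the
increasing limit of restrictions $\mu_k$ with continuous potentials. The functions
$\xi_k=S(\bar u-u_d+\mu_k)$ are continuous and satisfy $\xi_k\le\bar\xi$ a.e. Hence $\xi_k\le0$ on
$\Gamma$.

Put $L=\alpha|a|/4$, $M=4\|\bar u-u_d\|_\infty/|a|$ and $v=\xi_k-L-Mw$. On the open set
$\{v>0\}\subset\Om\setminus\Gamma$ we have $\bar z\le a/4$, so $Av=\bar u-u_d+M\bar z\le0$ there. Thus
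$v\le0$. In the limit, $\bar\xi\le L+Mw$, which is at most $2L$ near $\Gamma$.
\end{proof}

The upper control bound may be active on $\Gamma$. The next lemma describes the two possibilities at a
given scale. Its nondegeneracy step uses the positivity of the solution, in the spirit of
\cite{BFR}. Fix an odd integer $n\ge3$ with
\begin{equation}\label{n}
2n>\max\{N/(1-2s),\,1/(2s)\}.
\end{equation}

\begin{lemma}\label{l:alt}
For every $\rho\in(0,1/2)$ there are $\tau,\delta\in(0,1/8)$ and $C_\rho$ with the following property.
Let $W\ge0$ be bounded and continuous on $\RR^N$, with
\[
\int W(y)(1+|y|)^{-N-2s-2}dy=1,\qquad W(0)\le\delta,\qquad AW=\Theta-\beta\ \text{ in }B_4,
\]
where $\beta\in\RR$ and $0\le\Theta\in L^\infty(B_4)$. Then at least one of the following holds.
\begin{itemize}
\item[(a)] $\{W\le\delta\}\cap B_{2\tau}\subset\{|y\cdot e|\le\rho\tau\}$ for some unit vector $e$.
\item[(b)] For every $c\in\RR$ and every bounded function $Z$ that is smooth in $B_4$,
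\[
|c|\le C_\rho\Big(\int\frac{|Z-c|^{2n}}{(1+|y|)^{N+1}}\,dy\Big)^{1/(2n)}
+C_\rho\int_{B_2}\big(\Theta|Z|+W|AZ|\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Put $M=\int_{B_1}\Theta$ and $W_1=W1_{B_4}$. Then $\|W_1\|_1\le C$, and $AW_1=\Theta+q$ in $B_4$ with
\[
q(x)=-\beta+C_{N,s}\int_{|y|>4}W(y)|x-y|^{-N-2s}dy.
\]
By the normalization of $W$, the derivatives of $q$ of orders $2$, $3$ and $4$ are bounded by $C$ in
$B_3$. Testing the equation with $N+1$ fixed functions in $C_c^\infty(B_1)$ controls the affine part
of $q$. Hence
\begin{equation}\label{q}
\|q\|_{C^4(B_3)}\le C(1+M).
\end{equation}

\emph{Step 1: nondegeneracy.} Take $0\le\psi\in C_c^\infty(B_{1/2})$, $\psi\ne0$. Since
$\Delta|x|^{-N-2s}$ is a positive multiple of $|x|^{-N-2s-2}$, we have
\[
A\Delta\psi\le C1_{B_1}-c(1+|x|)^{-N-2s-2}.
\]
Test the equation for $W$ with $(\Delta\psi)(\cdot/t)$. The constant $\beta$ drops out, and
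\begin{equation}\label{nondeg}
t^{N+2+2s}\le C\int_{B_t}W+CM,\qquad0<t\le1.
\end{equation}

\emph{Step 2: for suitable $\tau$ and $\delta$, the inequality $M\le\delta$ implies} (a).
Let $V=W_1-\Phi*(\Theta1_{B_1})$. In $B_1$ we have $V\le W$ and $AV=q$. Also
$\|W-V\|_{L^1(B_1)}\le C\delta$, and $\|V\|_{C^4(B_{1/2})}\le C$ by \eqref{q} and the interior estimates.

Consider any sequence of such functions with $\delta\to0$. Along a subsequence, $V$ converges in
$C^3(\overline B_{1/4})$ to some $V_0\ge0$ with $V_0(0)=0$. The limit points of the sets
$\{W\le\delta\}\cap B_{2\tau}$ are zeros of $V_0$. Let $\Lambda$ be the largest eigenvalue of
$D^2V_0(0)$, with unit eigenvector $e$. By \eqref{nondeg} and Taylor's formula,
$t^{2+2s}\le C\Lambda t^2+Ct^3$ for $t<1/4$. As $2s<1$, this gives $\Lambda\ge c(N,s)>0$.

At a zero $y\in\overline B_{2\tau}$ of $V_0$ we have
$0=\partial_eV_0(y)=\Lambda\,y\cdot e+O(|y|^2)$. So $|y\cdot e|\le C_*\tau^2$, with $C_*=C_*(N,s)$.
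Fix $\tau<\min\{1/8,\rho/C_*\}$. Then (a) cannot fail along the whole sequence, which proves that a
suitable $\delta$ exists.

\emph{Step 3: $M>\delta$ implies} (b). Take $\chi\in C_c^\infty(B_2)$ with $0\le\chi\le1$ and
$\chi=1$ on $B_1$. Then
\[
A(\chi W)=\chi\Theta+R,\qquad
R(x)=\chi(x)q(x)+C_{N,s}\int\frac{\chi(x)-\chi(y)}{|x-y|^{N+2s}}W_1(y)\,dy.
\]
The last kernel is bounded by $C\min(|x-y|,1)|x-y|^{-N-2s}$. Hence \eqref{n}, \eqref{q} and Young's
inequality give
\[
\big\|(1+|x|)^{(N+1)/(2n)}R\big\|_{(2n)'}\le C(1+M).
\]
The function $|Z-c|$ is bounded, and locally Lipschitz in $B_4$. Since $s<1/2$, the function $A|Z-c|$
is continuous there, and the integral formula gives Kato's inequality $A|Z-c|\le|AZ|$. Mollifying
$\chi W$, we obtain $\int|Z-c|\,A(\chi W)\le\int\chi W|AZ|$. Therefore
\[
|c|M\le\int_{B_1}\Theta|Z|+\int\chi\Theta|Z-c|
\le\int_{B_2}\big(\Theta|Z|+W|AZ|\big)+\int|R|\,|Z-c|.
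\]
Apply H\"older's inequality and divide by $M>\delta$.
\end{proof}

\subsection{H\"older stability and error bounds}

\begin{proposition}\label{p:holder}
Let $U_0\Subset U\Subset\Om$ be open. There are $C,\vartheta>0$ with the following property. If
$\nu\in C_c^\infty(U_0)$ and $\zeta=S\nu$ satisfy
\[
\|\nu\|_1+\|\zeta\|_\infty\le1,\qquad\int w|\nu|+\int_U\theta|\zeta|\le\eps,
\]
then $\|\zeta\|_1\le C\eps^\vartheta$.
\end{proposition}
\begin{proof}
We may assume that $\eps>0$ is small. Put $g=\zeta^n$ and
$K=\{x\in\overline U_0:w(x)\le\sqrt\eps\}$, so that $\int_{\Om\setminus K}|\nu|\le\sqrt\eps$. Let
$K_r$ be the open $r$-neighborhood of $K$, let $k_r(x)=r(r+|x|)^{-N-1}$, and define
\begin{gather*}
H(r)=r^{-2s}\int_{K_r}g^2,\qquad D(r)=r^{-2s}\iint|g(x)-g(y)|^2k_r(x-y)\,dx\,dy,\\
E(r)=\iint\frac{|g(x)-g(y)|^2}{(r+|x-y|)^{N+2s}}\,dx\,dy.
\end{gather*}
Since $|\zeta|\le1$ and $\E(\zeta,\zeta)=\int\zeta\nu\le1$, we have $E(r)\le C$.

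\emph{Step 1: a Caccioppoli inequality.} We claim that
\begin{equation}\label{cacc}
E(r)\le CH(r)+C\sqrt\eps.
\end{equation}
Let $\eta=\min(1,2\dist(\cdot,K)/r)$, and let $f$ be $g_+$ or $g_-$. Then $f=F(\zeta)$ with $F$
convex, so
\[
\E(f,\eta^2f)\le\E(\zeta,F'(\zeta)\eta^2f)\le n\sqrt\eps.
\]
Expanding the left side gives
\[
\E(\eta f,\eta f)\le n\sqrt\eps+C\iint f(x)f(y)\frac{(\eta(x)-\eta(y))^2}{|x-y|^{N+2s}}\,dx\,dy.
\]
By symmetry we may restrict the integral to $x\in K_{r/2}$. If $|x-y|\le r/2$, both points lie in
$K_r$, and this part is at most $CH(r)$. On the rest, use $f(y)\le f(x)+|g(x)-g(y)|$ and the
Cauchy-Schwarz inequality to get the bound $CH(r)+C(H(r)E(r))^{1/2}$. Finally,
$g=\eta g_+-\eta g_-+(1-\eta)g$ implies
\[
E(r)\le C\E(\eta g_+,\eta g_+)+C\E(\eta g_-,\eta g_-)+CH(r).
\]
Young's inequality now gives \eqref{cacc}.

\emph{Step 2: an inequality of Hardy type.} Let $\rho\in(0,1/2)$, to be fixed below, and take
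$\tau,\delta$ from Lemma~\ref{l:alt}. Put $r_0=\frac\tau4\min\{1,\dist(U_0,\partial U)\}$ and
$r_*=\eps^{1/(2N+8)}$. For $x_0\in K$ and $r_*\le r\le r_0$, let $\ell=r/\tau$ and
\[
T=\int\frac{w(x_0+\ell y)}{(1+|y|)^{N+2s+2}}\,dy.
\]
Since $w\not\equiv0$, we have $T\ge c\ell^{2+2s}$. In particular $\sqrt\eps\le\delta T$ for small
$\eps$. So Lemma~\ref{l:alt} applies to
\[
W=w(x_0+\ell\,\cdot)/T,\qquad\Theta=\ell^{2s}\theta(x_0+\ell\,\cdot)/T,\qquad Z=\zeta(x_0+\ell\,\cdot),
\]
and $W\le\delta$ on the rescaled set $K$. Let $B$ be the ball of radius $r$ about $x_0$, let $g_B$ be
the mean of $g$ over $B$, and put
\[
I_B=\int_B\int_{\RR^N}|g(x)-g(y)|^2k_r(x-y)\,dy\,dx.
\]

In case (a), $|B\cap K_{\rho r}|\le C_N\rho|B|$. In case (b), the last integral in the lemma is at
most $\ell^{2s-N}\eps/T\le C\sqrt\eps$. Choose $c$ with $c^n=g_B$, and use
$|\zeta-c|^n\le2^{n-1}|g-g_B|$. This gives $|B|g_B^2\le CI_B+C\eps|B|$. Since also
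$\int_B|g-g_B|^2\le CI_B$, in both cases
\[
\int_{B\cap K_{\rho r}}g^2\le2C_N\rho\int_Bg^2+CI_B+C\eps|B|.
\]
Here $C$ depends on $\rho$, but $C_N$ depends only on $N$.

Let $x_0$ run through a maximal $r/2$-separated subset of $K$. The balls $B$ cover $K_{\rho r}$, lie
in $K_r$, and have bounded overlap. Summing, we get
$H(\rho r)\le C_N'\rho^{1-2s}H(r)+CD(r)+C\sqrt\eps$. Because $s<1/2$, we can fix $\rho$ so that
\begin{equation}\label{hardy}
H(\rho r)\le\tfrac12H(r)+CD(r)+C\sqrt\eps,\qquad r_*\le r\le r_0.
\end{equation}

\emph{Step 3: hole filling.} Let $r_j=\rho^jr_0$, and let $j_*$ be the last index with $r_j\ge r_*$.
It is comparable to $|\log\eps|$. Since $g$ vanishes outside $\Om$, we have
$H(r_0)\le C\|g\|_2^2\le CD(r_0)$. Summing two geometric series gives
\[
\sum_{i\le j}r_i^{-2s}k_{r_i}(x)\le C(r_j+|x|)^{-N-2s},
\]
so $\sum_{i\le j}D(r_i)\le CE(r_j)$. For $j\le j_*$, \eqref{hardy} and \eqref{cacc} therefore yield
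\[
\Sigma_j:=\sum_{i\le j}H(r_i)\le CE(r_j)+C\eps^{1/3}\le C_1\big(H(r_j)+\eps^{1/3}\big),
\]
with some $C_1>1$. Thus $\Sigma_{j_*}\le C$ and $\Sigma_{j-1}\le(1-1/C_1)\Sigma_j+\eps^{1/3}$. It
follows that
\[
H(r_0)\le C(1-1/C_1)^{j_*}+C\eps^{1/3},
\]
which is bounded by a positive power of $\eps$. Finally,
$\|\zeta\|_{2n}^{2n}=\|g\|_2^2\le CE(r_0)\le CH(r_0)+C\sqrt\eps$.
\end{proof}

\begin{theorem}\label{t:alg}
Let Assumption~\ref{ass} hold, let $u_b$ be constant, and let $s<1/2$. There are $C,\vartheta>0$,
depending on the data, such that
\[
\|\mu^\ga-\bar\mu\|_{-1}+\|\xi^\ga-\bar\xi\|_1\le C\ga^{-\vartheta}.
\]
\end{theorem}
\begin{proof}
Take $U$ from Lemma~\ref{l:lower} and open sets with $\Gamma\subset U_1\Subset U_0\Subset U$. They may
be empty if $\Gamma$ is. Let $\phi_h$ be a standard mollifier at the scale $h=\ga^{-\kappa/N}$, and put
\[
\mu_1=\mu^\ga1_{U_1},\qquad\nu=\phi_h*(\mu_1-\bar\mu),\qquad\zeta=S\nu.
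\]
By Lemma~\ref{l:strip}, $w\ge c\,S1$ in $\Om\setminus U_1$. Hence
$\|S(\mu^\ga-\mu_1)\|_1\le C\int w\mu^\ga$. By duality and the interior H\"older estimate,
$\|\zeta-S(\mu_1-\bar\mu)\|_1\le Ch^s$. Now \eqref{primal}, Lemma~\ref{l:lower} and the H\"older
continuity of $w$ give
\begin{equation}\label{moll}
\|\zeta-(\xi^\ga-\bar\xi)\|_1+\int w|\nu|+\int_U\theta|\zeta|\le Ch^s.
\end{equation}

We show that $\zeta$ is uniformly bounded. Let $x\in U_0$. Since $\bar z\ge a/2$ in $U$ and
$\|z^\ga-\bar z\|_2^2=o(h^N)$, we have $z^\ga>a$ on a set of positive measure within distance $h$ of $x$.
On that set, $\xi^\ga$ and $\bar\xi$ are at most $\alpha|a|$. By \eqref{rep}, it contains a point $x'$
with $\Phi*(\mu_1+\bar\mu)(x')\le C$. Moreover,
\[
(\Phi*\phi_h)(x-y)\le C(h+|x-y|)^{2s-N}\le C\Phi(x'-y).
\]
Hence $|\Phi*\nu|\le C$ in $U_0$. The same holds outside $U_0$, which is at a fixed distance from
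$\supp\nu$. By \eqref{rep}, $\|\zeta\|_\infty\le C$.

Proposition~\ref{p:holder}, applied to a fixed multiple of $\nu$, and \eqref{moll} give the estimate
for $\xi^\ga-\bar\xi$. For $\varphi\in C_c^\infty(\Om)$,
\begin{equation}\label{dual}
\int\varphi\,d(\mu^\ga-\bar\mu)=\int(\xi^\ga-\bar\xi)A\varphi-\int(u^\ga-\bar u)\varphi,
\end{equation}
and $\|A\varphi\|_\infty\le C\|\varphi\|_{C^1}$ because $s<1/2$. This gives the other estimate.
\end{proof}

\section{Examples}\label{s:ex}

We now show that \eqref{logs} is optimal, and that Theorem~\ref{t:alg} fails both for variable $u_b$ and
for $s>1/2$.

\begin{theorem}\label{t:sharp}
Let $a=-1$ and $b=1$, and let $\alpha$ and $\hat\mu$ be given. Consider the following two cases.
\begin{itemize}
\item[(i)] $\Om$ and $s\in(0,1)$ are arbitrary.
\item[(ii)] $\Om\subset\RR^2$ is the unit disk and $s>1/2$.
\end{itemize}
In each case there are $u_d\in C(\overline\Om)\cap C^\infty(\Om)$, a bound
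$u_b\in C^\infty(\overline\Om)$ satisfying {\rm(A1)}, and parameters $\ga_j\to\infty$ such that, for
every $m\ge1$ and all large $j$,
\[
\|\mu^{\ga_j}-\bar\mu\|_{-m}\ge c_m(\log\ga_j)^{-m},\qquad
\|\xi^{\ga_j}-\bar\xi\|_1\ge c(\log\ga_j)^{-2s},
\]
with $c_m,c>0$. In case {\rm(ii)}, $u_b$ is a positive constant.
\end{theorem}
\begin{proof}
\emph{Step 1: the optimal pair.} We construct a feasible control $\bar z\in C_c^\infty(\Om)$, with state
$\bar u=S\bar z$, and a $2\pi$-periodic analytic curve $y(t)$ on which $\bar u=u_b$. We also choose
$\chi\in C_c^\infty(\Om)$ with $0\le\chi\le1$, such that $\chi=1$ near the curve and a control bound is
active on $\supp\chi$.

In case (i), assume $0\in\Om$ and let $y(t)=(r\cos t,0,\dots,0)$ with $r$ small. Choose $\chi$, and then
$\bar z$ with $-1\le\bar z\le0$ and $\bar z=-1$ on $\supp\chi$. Put $u_b=\chi\bar u+1-\chi$. The control
$\hat z=-1$ is a Slater point.

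In case (ii), $S1$ is a positive multiple of $(1-|x|^2)^s$ \cite{ROS}. Take a radial
$z_1\in C_c^\infty(\Om)$ with $0\le z_1\le1$ and $z_1=1$ on $B_{3/4}$. If $z_1$ is close enough to $1$ in
$L^p$, then $u_1=Sz_1$ satisfies $u_1(0)>\max_{|x|\ge1/2}u_1$. Let $\psi\in C_c^\infty(B_1)$ be radial and
nonzero with $0\le\psi\le1$, and put $\bar z=z_1-\psi(\cdot/h)$. Then $\bar u\le u_1$, and by \eqref{rep},
\[
\bar u(hx)=u_1(0)-h^{2s}(\Phi*\psi)(x)+O(h^2)
\]
locally uniformly in $x$. The function $\Phi*\psi$ is positive and tends to zero at infinity. So for small
$h$, the radial function $\bar u$ attains its maximum on a circle of radius $r\in(h,1/2)$. Put
$u_b=\max\bar u$ and $y(t)=r(\cos t,\sin t)$. Choose $\chi$ supported in $\{h<|x|<1/2\}$, where
$\bar z=1$. Here $\hat z=0$ is a Slater point.

\emph{Step 2: a family of multipliers.} Let $q$ be a positive multiple of $4$ and $n_j=q^j$. For a
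sequence $e$ with entries in $\{-1,0,1\}$, consider the Riesz product \cite[Chapter~V]{Zyg}
\[
\nu_e=\prod_{j\ge1}(1+e_j\cos n_jt)\,\frac{dt}{2\pi}.
\]
It is a probability measure, its frequencies are multiples of $4$, and $\int\cos(n_jt)\,d\nu_e=e_j/2$.
Its Fourier coefficients of order less than $n_j/2$ in absolute value depend only on
$e_1,\dots,e_{j-1}$. Let $\mu_e$ be the image of $\nu_e$ under $y$.

A half-open interval of length $2\pi q^{-j}$ has $\nu_e$-measure at most $2^jq^{-j}$, by the periodicity of
the factors after the $j$th. In case (ii) we choose $q$ with $2q^{1-2s}<1$. Then $\Phi*\mu_e$ is bounded by
$C\sum_{j\ge0}2^jq^{-j}q^{(2-2s)j}<\infty$. So there is a constant $L$, independent of $e$, such that
$L+\Phi*\mu_e$ is nonnegative on $\Om$ in case (i) and nonpositive in case (ii). Define
\begin{equation}\label{target}
u_d^e=\bar u+A(\alpha\bar z-L\chi)+T_\chi\mu_e.
\end{equation}
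By \eqref{rep},
\[
S(\bar u-u_d^e+\mu_e)=-\alpha\bar z+\chi\,(L+\Phi*\mu_e).
\]
Thus \eqref{kkt} holds. For the target $u_d^e$, the optimal pair is $(\bar u,\bar z)$ and the unique
multiplier is $\mu_e$.

\emph{Step 3: the targets are exponentially close.} The curve is analytic and has positive distance from
$\supp(1-\chi)$. So $t\mapsto(T_\chi\delta_{y(t)})(x)$ extends holomorphically to a strip
$|\operatorname{Im}t|\le\tau$, with a bound uniform in $x\in\Om$. Its $k$th Fourier coefficient is
$O(\exp(-\tau|k|))$. If $e$ and $e'$ agree before the $j$th entry, it follows that
$\|u_d^e-u_d^{e'}\|_\infty\le C\exp(-\tau n_j/2)$.

The regularized state is the proximal point of the target for a fixed convex functional. It is therefore
a $1$-Lipschitz function of the target in $L^2$, and the regularized multiplier is $\ga$-Lipschitz. Write
$\mu^\ga_e$ for the regularized multiplier with target $u_d^e$, and put $\ga_j=\exp(\tau n_j/4)$. For $e$
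and $e'$ as above,
\begin{equation}\label{close}
\|\mu_e^{\ga_j}-\mu_{e'}^{\ga_j}\|_2\le C/\ga_j.
\end{equation}

\emph{Step 4: choice of the signs.} There are functions $\varphi_j$ supported in $\supp\chi$ such that
\[
|\varphi_j|\le2,\qquad\operatorname{Lip}\varphi_j\le Cn_j,\qquad\int\varphi_j\,d\mu_e=e_j/2\quad\text{for all }e.
\]
In case (ii), take $\chi(x)\cos(n_j\arg x)$. In case (i), take $\chi(x)f_j(x_1/r)$, where $f_j$ vanishes
outside $[-1,1]$ and
\[
f_j(\cos t)=\cos n_jt-\cos(n_j+2)t=2\sin t\,\sin(n_j+1)t.
\]
The last expression shows that $f_j(\pm1)=0$ and $|f_j'|\le4(n_j+1)$.

Given $e_1,\dots,e_{j-1}$, let $e'=(e_1,\dots,e_{j-1},0,0,\dots)$, and choose $e_j\in\{-1,1\}$ with
$e_j\int\varphi_j\mu_{e'}^{\ga_j}\le0$. Take $u_d=u_d^e$ for the resulting sequence. By \eqref{close},
\[
\Big|\int\varphi_j\,d(\mu^{\ga_j}-\bar\mu)\Big|\ge\frac12-\frac C{\ga_j}.
\]
The masses of $\mu^{\ga_j}$ are bounded. So we may mollify $\varphi_j$ at a scale $c/n_j$ and keep the left
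side above $1/4$ for large $j$. The new functions satisfy $\|\varphi_j\|_{C^m}\le C_mn_j^m$ and
$\|A\varphi_j\|_\infty\le Cn_j^{2s}$. Since $n_j=4\tau^{-1}\log\ga_j$, the first estimate follows. The
second follows from \eqref{dual}, whose last term tends to zero.
\end{proof}

\begin{remark}\label{r:local}
The construction in case (i) also makes sense for $s=1$. By Newton's theorem, $T_\chi\mu$ is then the same
for all radial probability measures $\mu$ in a small ball about the origin. So \eqref{target} gives a single
target for which all these measures are multipliers. The uniqueness in Theorem~\ref{t:log} thus has no
counterpart for the Poisson equation.
\end{remark}

\section{Conclusions}

Under Assumption~\ref{ass}, the multiplier of \eqref{P} is unique and the Moreau-Yosida multipliers
converge to it, whatever the active sets look like. An accurate control need not come with an accurate
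multiplier: the first converges algebraically, while the second may converge only logarithmically. With a
constant state bound this loss can occur for every $s>1/2$ and never occurs for $s<1/2$. We have not decided
the case $s=1/2$ with a constant bound, where Theorem~\ref{t:log} still applies, and we have not determined
the best exponent in Theorem~\ref{t:alg}.

\end{document}
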